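# The Complexity of Cross-Validation With Centering and Scaling for PLS, PCR, and Ridge Regression

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the cost of cross-validating linear calibration models when every training partition is centered and scaled by its own statistics. For an $N\times K$ data set with $r=\min(N,K)$, forming the smaller of $\mathbf X^T\mathbf X$ and $\mathbf X\mathbf X^T$ takes $\Theta(NKr)$ operations. We ask when the entire cross-validation, including all model fits, can be done at this cost. Our first answer rounds each training standard deviation to a randomly shifted grid of relative spacing $\eta$, which introduces no leakage. Partial least squares (PLS), principal component regression (PCR), and ridge regression (RR) can then be cross-validated in $O(NKr+Kr^2/\eta)$ expected operations. This holds for tall and wide data, for any partitioning, and for all numbers of components and $r$ penalties at once. Without rounding, we cross-validate RR to accuracy $\varepsilon$ in $O(NKr\log(1/\varepsilon))$ operations, whatever the condition number. PLS and PCR behave differently: without rounding, their cross-validation is at least as hard as detecting 4-cliques. For wide data, this is true even if the error estimate is only required within a polynomial factor. Under the combinatorial 4-clique hypothesis, refitting PLS in every fold is therefore essentially optimal for wide data, as is our trade-off between $\eta$ and running time for $\mathbf X\mathbf X^T$.

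## 1 | Introduction

Let $\mathbf X\in\mathbb R^{N\times K}$ hold $N$ samples of $K$ features, let $\mathbf y\in\mathbb R^N$ be a response, and put $r=\min(N,K)$. The number of components in PLS or PCR, and the penalty in RR, are usually selected by $P$-fold cross-validation. Columns are commonly centered and scaled first. The means and standard deviations must come from the training partition, since otherwise the error estimate can be biased [1].

Engstrøm and Jensen [2] showed that the centered and scaled products $\mathbf X^T\mathbf X$ and $\mathbf X^T\mathbf y$ of all training partitions together cost no more, asymptotically, than one such pair. Two obstacles separate this result from model selection at the same cost. The first, which they point out, is that the method does not extend to $\mathbf X\mathbf X^T$, the useful product when $N<K$. The second is that a model must still be fitted in every fold. With $N=K=P$, their algorithm takes $\Theta(N^3)$ operations, but solving the ridge systems, or extracting all components, takes $\Theta(N^4)$.

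Both obstacles come from scaling. Deleting a sample and recentering is a change of low rank. Rescaling alters every column and is a change of full rank.

In this paper, we determine what this change costs.

- **With rounded scaling, both obstacles disappear.** We round each training standard deviation to a random geometric grid. On average, a column's scale then differs from its full-data value in at most $4/\eta$ folds, however many folds there are. This gives fast algorithms for $\mathbf X\mathbf X^T$ (Proposition 2) and for the complete cross-validation of PLS, PCR, and RR (Proposition 4). The rounded scale ignores the validation samples entirely.
- **With exact scaling, RR remains cheap.** All folds are solved in $O(NKr+PKr\log(1/\varepsilon))$ operations, with no assumption on the data or on the penalty $\lambda>0$ (Proposition 6).
- **With exact scaling, PLS, PCR, and $\mathbf X\mathbf X^T$ are hard.** The small changes in the standard deviations suffice to encode 4-clique detection (Propositions 7 and 8). The resulting conditional lower bounds match the best upper bounds (Proposition 9).

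**TABLE 1** | Operation counts for leave-one-out cross-validation, up to constant factors.

| Task | Exact scaling, by [2] or refitting | Exact scaling, this paper | Rounded scaling, this paper |
|---|---|---|---|
| All products $\mathbf X\mathbf X^T$, $N\le K$ | $N^3K$ | $N^3K$ is optimal* | $N^2K\min(N,1/\eta)$, optimal* |
| PLS, $1,\dots,A$ components | $ANKr$ | $ANKr$ is optimal* | $NKr+Kr^2/\eta$ |
| PCR, all numbers of components | $NKr^2$ | $NKr^2$ is optimal* | $NKr+Kr^2/\eta$ |
| RR | $NKr^2$ | $NKr\log(1/\varepsilon)$ per penalty | $NKr+Kr^2/\eta$ for $r$ penalties |

*Note:* An asterisk means optimal in the exponent among combinatorial algorithms, assuming the combinatorial 4-clique hypothesis. The algorithms and the reductions themselves are unconditional.

Section 2 reviews earlier work. Sections 3 and 4 treat rounded scaling, first for matrix products and then for models. Section 5 treats RR with exact scaling. Sections 6 and 7 give the reductions, and Section 8 concludes.

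## 2 | Related Work

Subtracting validation products from full-data products goes back to Lindgren et al. [3]. Engstrøm and Jensen [2], the closest earlier work, added training partition centering and scaling, and we use their downdating of column statistics. Liland et al. [4] handle $\mathbf X\mathbf X^T$ with centering but without scaling.

Shortcuts for the models themselves rely on low-rank updates. They include the leave-one-out formula for RR [5], its extensions to general and nested folds [6, 7], and eigenvalue downdating for PCR [8]. They do not cover rescaling within each fold, a discrepancy that Frouin et al. [9] stress for wide genomic data. Ordinary least squares with full column rank is unaffected by scaling, so we do not discuss it.

Rounding to a randomly shifted grid, so that deleting a sample rarely changes the result, was used by Ginart et al. [10] for data deletion in clustering; see also Ullah et al. [11]. We borrow this idea. We also use the Krylov description of PLS and its equivalence with conjugate gradients [12, 13], together with tridiagonalization, the Lanczos process, preconditioning, and the Woodbury identity [14].

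Reductions from triangle detection to spectral computations appear in Musco et al. [15], and conditional lower bounds for fitting single models in Backurs et al. [16]. We know of no earlier such bound for cross-validation with scaling. The *combinatorial 4-clique hypothesis* [17, 18] states that, for every $\delta>0$, no combinatorial algorithm detects a 4-clique in an $m$-vertex graph in time $O(m^{4-\delta})$. The word "combinatorial" is informal. It excludes fast matrix multiplication and similar algebraic methods, in line with the cost model of [2]. The restriction matters: fast matrix multiplication lowers the exponents in Table 1, and several unrestricted clique hypotheses have recently been refuted [19, 20]. We therefore state our hardness results as reductions, which are valid for every kind of algorithm.

## 3 | Cross-Validation of $\mathbf X\mathbf X^T$ With Rounded Scaling

The validation partitions $V_1,\dots,V_P$ are nonempty and partition $\{1,\dots,N\}$. The training partition $T_p$ is the complement of $V_p$, and $|T_p|\ge2$. We write $\mathbf x_k$ for column $k$ of $\mathbf X$, $\mathbf e_i$ for a standard basis vector, and $\mathbf 1_T$ for the indicator vector of $T$. Norms are Euclidean or spectral. We count exact real operations, including square roots, logarithms, exponentials, and ceilings, and we multiply matrices by the schoolbook method.

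Let $\mathbf B_p$ have the orthonormal columns $\mathbf e_i$ for $i\in V_p$ and $\mathbf 1_{T_p}/\sqrt{|T_p|}$. The projector
$$\mathbf J_p=\mathbf I-\mathbf B_p\mathbf B_p^T$$
sets the validation entries of a vector to zero and centers the rest. Put $S_{pk}=\|\mathbf J_p\mathbf x_k\|^2$, and let $S_k$ be the centered sum of squares of $\mathbf x_k$ over all rows.

**Definition 1.** A *scaling rule with tolerance* $\eta\ge0$ is a function $\rho$ with $S\le\rho(S)\le e^\eta S$ for all $S>0$. *Exact scaling* is $\rho(S)=S$. Let $\mathbf W_p$ be diagonal with entries $1/\rho(S_{pk})$, or $0$ where $S_{pk}=0$. The preprocessed training matrix and its products are
$$\mathbf Z_p=\mathbf J_p\mathbf X\mathbf W_p^{1/2},\qquad \mathbf C_p=\mathbf Z_p^T\mathbf Z_p,\qquad \mathbf G_p=\mathbf Z_p\mathbf Z_p^T .$$

With exact scaling, the training rows of $\sqrt{|T_p|-1}\,\mathbf Z_p$ form the centered and scaled matrix of [2]. The omitted factor has no effect on PLS or PCR predictions. It turns a ridge penalty $\lambda$ into $\lambda_p=\lambda/(|T_p|-1)$.

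**Definition 2.** Let $0<\eta\le1$, and draw $U$ uniformly from $[0,1)$, independently of the data. *Rounded scaling* takes $\rho(S)$ to be the smallest number of the form $e^{\eta(j+U)}$, $j\in\mathbb Z$, that is at least $S$.

Rounded scaling changes each standard deviation by a factor of at most $e^{\eta/2}$. It is a preprocessing method in its own right and can also be used for the final model.

In Sections 3–5 we make three simplifications. We center $\mathbf X$ and $\mathbf y$ over all rows, which changes neither $\mathbf Z_p$ nor any prediction error. We delete columns with $S_k=0$. Finally, we consider only folds with $|V_p|\le N/2$. At most one fold is larger, and it can be treated from scratch in $O(NKr)$ operations. After centering,
$$S_{pk}=S_k-\|\mathbf B_p^T\mathbf x_k\|^2=S_k-\sum_{i\in V_p}X_{ik}^2-\frac1{|T_p|}\Big(\sum_{i\in V_p}X_{ik}\Big)^2. \tag{1}$$

Let $\mathbf W=\operatorname{diag}(1/\rho(S_k))$, and let $H_p$ be the set of indices $k$ with $(\mathbf W_p)_{kk}\ne\mathbf W_{kk}$.

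**Algorithm 1** Fast Cross-Validation of $\mathbf X\mathbf X^T$ With Rounded Scaling

1. Draw $U$. Compute $\mathbf W$ and $\mathbf F=\mathbf X\mathbf W\mathbf X^T$.
2. For each $p$, perform steps 3–5.
3. Compute $S_{p1},\dots,S_{pK}$ by (1), and from them $\mathbf W_p$ and $H_p$.
4. Set $\mathbf F_p=\mathbf F+\sum_{k\in H_p}(\mathbf W_p-\mathbf W)_{kk}\,\mathbf x_k\mathbf x_k^T$.
5. Output $\mathbf J_p\mathbf F_p\mathbf J_p$.

### 3.1 | Correctness

**Proposition 1.** *Algorithm 1 outputs $\mathbf G_p$, which depends only on $U$ and the rows in $T_p$.*

*Proof.* Step 4 gives $\mathbf F_p=\mathbf X\mathbf W_p\mathbf X^T$, so step 5 gives $\mathbf Z_p\mathbf Z_p^T$. The matrix $\mathbf J_p\mathbf X$ depends only on the training rows, and together with $U$ it determines $\mathbf W_p$. □

### 3.2 | Computational Complexity

All our algorithms rest on the fact that the folds together can remove only a bounded amount of a column's variation.

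**Lemma 1.** *For every column $k$, we have $S_{pk}\le S_k$ and $\sum_p(S_k-S_{pk})\le2S_k$.*

*Proof.* By (1) and the Cauchy–Schwarz inequality,
$$0\le S_k-S_{pk}\le\Big(1+\frac{|V_p|}{|T_p|}\Big)\sum_{i\in V_p}X_{ik}^2\le2\sum_{i\in V_p}X_{ik}^2 .$$
Sum over the disjoint sets $V_p$. □

**Lemma 2.** *With rounded scaling, $\mathbb E\sum_p|H_p|\le4K/\eta$ for every data set and partitioning.*

*Proof.* Put $x=1-S_{pk}/S_k$. Suppose that $x\le1/2$. Then $k\in H_p$ requires a grid point in $[S_{pk},S_k)$, which has probability at most $-\log(1-x)/\eta\le2x/\eta$. If $x>1/2$, the bound $2x/\eta$ exceeds $1$ and holds trivially. Sum over $p$ using Lemma 1, and then over $k$. □

**Proposition 2.** *For $N\le K$, Algorithm 1 takes $O(N^2K\min(P,1/\eta))$ expected operations and $O(NK)$ working storage.*

*Proof.* Step 1 costs $O(N^2K)$. Fold $p$ costs $O(|V_p|K+(1+|H_p|)N^2)$, since applying $\mathbf J_p$ to a vector costs $O(N)$. Now use $P\le K$, $|H_p|\le K$, and Lemma 2. Only one fold is stored at a time. □

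## 4 | Cross-Validation of Models With Rounded Scaling

We now include the model fits. Let $\bar y_{T_p}$ be the training mean of $\mathbf y$. A coefficient vector $\boldsymbol\beta$ fitted in fold $p$ predicts
$$\hat y_i=\bar y_{T_p}+\big(\mathbf e_i-\mathbf 1_{T_p}/|T_p|\big)^T\mathbf X\mathbf W_p^{1/2}\boldsymbol\beta,\qquad i\in V_p. \tag{2}$$
The cross-validation error is $\mathrm{PRESS}=\sum_{i=1}^N(y_i-\hat y_i)^2$.

**Definition 3.** Put $\mathbf s_p=\mathbf Z_p^T\mathbf y$. RR with penalty $\lambda>0$ takes $\boldsymbol\beta=(\mathbf C_p+\lambda_p\mathbf I)^{-1}\mathbf s_p$. The other two models take the shortest minimizer of $\|\mathbf J_p\mathbf y-\mathbf Z_p\boldsymbol\beta\|$ over a subspace. For $\mathrm{PCR}_a$, it is the span of $a$ leading eigenvectors of $\mathbf C_p$. For $\mathrm{PLS}_a$, it is the span of $\mathbf s_p,\mathbf C_p\mathbf s_p,\dots,\mathbf C_p^{a-1}\mathbf s_p$ [12].

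When we compute $\mathrm{PCR}_1,\dots,\mathrm{PCR}_A$, we assume that the $A$ largest eigenvalues of $\mathbf C_p$ are positive and simple, so that the components are well defined. Eigenvalues cannot be found by finitely many arithmetic operations. As is customary, we charge $O(r^2)$ for the eigendecomposition of a symmetric tridiagonal matrix of order at most $r$ [21]. This convention is needed only for PCR.

The idea is to choose one basis in which the product of every fold is tridiagonal up to a correction of low rank. Put $\mathbf Z=\mathbf X\mathbf W^{1/2}$. With $\mathbf F$ as in the following table, let $\mathbf Q$ be an orthogonal matrix such that $\mathbf Q^T\mathbf F\mathbf Q$ is tridiagonal.

| | $\mathbf F$ | $\tilde{\mathbf Z}$ | $\mathbf M_p$ | $\mathbf b_p$ | $\mathbf v\in\mathbb R^r$ represents |
|---|---|---|---|---|---|
| Tall, $K\le N$ | $\mathbf Z^T\mathbf Z$ | $\mathbf Z\mathbf Q$ | $\mathbf Q^T\mathbf C_p\mathbf Q$ | $\mathbf Q^T\mathbf s_p$ | $\boldsymbol\beta=\mathbf Q\mathbf v$ |
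| Wide, $N<K$ | $\mathbf Z\mathbf Z^T$ | $\mathbf Q^T\mathbf Z$ | $\mathbf Q^T\mathbf G_p\mathbf Q$ | $\mathbf Q^T\mathbf J_p\mathbf y$ | $\boldsymbol\beta=\mathbf Z_p^T\mathbf Q\mathbf v$ |

Let $\mathbf O_p$ be the linear map that sends $\mathbf v$ to $(\hat y_i-\bar y_{T_p})_{i\in V_p}$, computed from the vector $\boldsymbol\beta$ that $\mathbf v$ represents. The matrices $\mathbf M_p$ and $\mathbf O_p$ are never formed.

**Algorithm 2** Fast Cross-Validation of PLS, RR, and PCR With Rounded Scaling

1. Draw $U$. Compute $\mathbf F$, $\mathbf Q$, $\mathbf Q^T\mathbf F\mathbf Q$, and $\tilde{\mathbf Z}$. Compute $\tilde{\mathbf Z}^T\mathbf y$ for tall data, or $\mathbf Q^T\mathbf y$ and $\mathbf Q^T\mathbf 1$ for wide data.
2. For each $p$, compute $\mathbf W_p$, $H_p$, and $\mathbf b_p$, and perform steps 3–5. Add $\bar y_{T_p}$ to each output.
3. *PLS.* Run conjugate gradients for $\mathbf C_p\boldsymbol\beta=\mathbf s_p$ from zero, using representing vectors. Output $\mathbf O_p\mathbf v$ for each iterate $\mathbf v$. Once the residual vanishes, the iterate stays fixed.
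4. *RR.* Run the Lanczos process for $\mathbf M_p$ from $\mathbf b_p$ until it terminates, giving an orthonormal basis $\mathbf L$. For each penalty, output $(\mathbf O_p\mathbf L)(\mathbf L^T\mathbf M_p\mathbf L+\lambda_p\mathbf I)^{-1}(\mathbf L^T\mathbf b_p)$.
5. *PCR.* Run the Lanczos process from a Gaussian vector, giving a new basis $\mathbf L$. Find the eigenpairs $(\ell_j,\mathbf a_j)$ of $\mathbf L^T\mathbf M_p\mathbf L$ in decreasing order. For each $a\le A$, output $\sum_{j\le a}(\mathbf O_p\mathbf L)\mathbf a_j\,\mathbf a_j^T(\mathbf L^T\mathbf b_p)/\ell_j$.

### 4.1 | Correctness

**Proposition 3.** *With probability one, Algorithm 2 outputs the same predictions as preprocessing and fitting each training partition separately with rounded scaling.*

*Proof.* For both shapes, $\mathbf b_p$ represents $\mathbf s_p$. If $\mathbf v$ represents $\boldsymbol\beta$, then $\mathbf M_p\mathbf v$ represents $\mathbf C_p\boldsymbol\beta$. The inner product of two represented vectors is $\mathbf v^T\mathbf v'$ for tall data and $\mathbf v^T\mathbf M_p\mathbf v'$ for wide data. Hence conjugate gradients can be run on representations, with $O(1)$ products by $\mathbf M_p$ per iteration. Its $a$th iterate minimizes $\boldsymbol\beta^T\mathbf C_p\boldsymbol\beta-2\mathbf s_p^T\boldsymbol\beta$ over the subspace in Definition 3, so it is $\mathrm{PLS}_a$.

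On termination, the Lanczos basis spans the smallest invariant subspace containing the starting vector, and $\mathbf L^T\mathbf M_p\mathbf L$ is tridiagonal. Step 4 therefore outputs $\mathbf O_p(\mathbf M_p+\lambda_p\mathbf I)^{-1}\mathbf b_p$, which is the RR prediction.

A Gaussian vector almost surely has a nonzero projection on every eigenspace. The subspace in step 5 thus contains one eigenvector for each distinct eigenvalue of $\mathbf M_p$. In particular, the vectors $\mathbf v_j=\mathbf L\mathbf a_j$, $j\le A$, are its leading unit eigenvectors. By the singular value decomposition of $\mathbf Z_p$, the vector $\sum_{j\le a}\mathbf v_j\mathbf v_j^T\mathbf b_p/\ell_j$ represents $\mathrm{PCR}_a$ for both shapes. □

### 4.2 | Computational Complexity

Put $m_p=|V_p|+|H_p|$.

**Lemma 3.** *Given step 1, $\mathbf W_p$, and $H_p$, computing $\mathbf b_p$ or applying $\mathbf M_p$ or $\mathbf O_p$ to a vector takes $O(m_pr)$ operations.*

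*Proof.* Let $\boldsymbol\Delta=(\mathbf W_p\mathbf W^{-1})^{1/2}$, whose diagonal equals $1$ outside $H_p$. By (2), each entry of $\mathbf O_p\mathbf v$ is a combination of two entries of $\mathbf B_p^T\mathbf Z\boldsymbol\Delta\boldsymbol\beta$.

Suppose that the data are tall, and let $\mathbf q_k^T$ be row $k$ of $\mathbf Q$. Put
$$\tilde{\boldsymbol\Delta}=\mathbf Q^T\boldsymbol\Delta\mathbf Q=\mathbf I+\sum_{k\in H_p}(\Delta_{kk}-1)\mathbf q_k\mathbf q_k^T,\qquad \mathbf R=\mathbf B_p^T\tilde{\mathbf Z}.$$
The columns of $\tilde{\mathbf Z}$ sum to zero. So $\mathbf R$ consists of the validation rows of $\tilde{\mathbf Z}$, followed by their sum times $-|T_p|^{-1/2}$. We have
$$\mathbf M_p=\tilde{\boldsymbol\Delta}(\mathbf Q^T\mathbf F\mathbf Q-\mathbf R^T\mathbf R)\tilde{\boldsymbol\Delta},\qquad \mathbf b_p=\tilde{\boldsymbol\Delta}(\tilde{\mathbf Z}^T\mathbf y-\mathbf R^T\mathbf B_p^T\mathbf y),\qquad \mathbf B_p^T\mathbf Z\boldsymbol\Delta\boldsymbol\beta=\mathbf R\tilde{\boldsymbol\Delta}\mathbf v .$$

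Suppose that the data are wide. The matrix $\tilde{\mathbf B}=\mathbf Q^T\mathbf B_p$ is obtained from $|V_p|$ rows of $\mathbf Q$ and from $\mathbf Q^T\mathbf 1$. With $\tilde{\mathbf z}_k$ denoting column $k$ of $\tilde{\mathbf Z}$, put
$$\tilde{\mathbf J}=\mathbf I-\tilde{\mathbf B}\tilde{\mathbf B}^T,\qquad \tilde{\mathbf F}=\mathbf Q^T\mathbf F\mathbf Q+\sum_{k\in H_p}(\Delta_{kk}^2-1)\tilde{\mathbf z}_k\tilde{\mathbf z}_k^T .$$
Then
$$\mathbf M_p=\tilde{\mathbf J}\tilde{\mathbf F}\tilde{\mathbf J},\qquad \mathbf b_p=\tilde{\mathbf J}\mathbf Q^T\mathbf y,\qquad \mathbf B_p^T\mathbf Z\boldsymbol\Delta\boldsymbol\beta=\tilde{\mathbf B}^T\tilde{\mathbf F}\tilde{\mathbf J}\mathbf v .$$
In both cases, each factor is built from a tridiagonal matrix and $O(m_p)$ available vectors of length $r$. □

**Proposition 4.** *For any $A\le r$ and any $r$ penalties, Algorithm 2 takes $O(NKr+Kr^2/\eta)$ expected operations and $O(NK)$ storage.*

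*Proof.* With Householder tridiagonalization, step 1 costs $O(NKr)$. All the $\mathbf W_p$ and $H_p$ together cost $O(NK)$.

In fold $p$, each of steps 3–5 makes at most $r$ iterations of a short recurrence. By Lemma 3, these cost $O(m_pr^2)$, including the computation of $\mathbf O_p\mathbf L$ and $\mathbf L^T\mathbf b_p$. The eigendecomposition costs $O(r^2)$. Each penalty or principal component then costs a further $O(|V_p|r)$.

By Lemma 2, $\mathbb E\sum_pm_p\le N+4K/\eta$. Since $Nr^2\le NKr$, the time bound follows. The working arrays and the $O(Nr)$ predictions fit in $O(NK)$ storage. □

For fixed $\eta$, complete model selection thus has the cost of one matrix product. For tall data, this remains true with $\eta$ as small as $K/N$.

## 5 | Cross-Validation of Ridge Regression With Exact Scaling

For RR, coarse scales are good enough to serve as a preconditioner, and iteration removes the remaining error. In the original units $\mathbf c=\mathbf W_p^{1/2}\boldsymbol\beta$, the ridge solution $\mathbf c_p$ satisfies
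$$\mathbf E_p\mathbf c_p=\mathbf X^T\mathbf J_p\mathbf y,\qquad \mathbf E_p=\mathbf X^T\mathbf J_p\mathbf X+\lambda_p\operatorname{diag}(S_{pk}).$$
In this section, we replace any $S_{pk}=0$ by $S_k$. Such a column has $\mathbf J_p\mathbf x_k=\mathbf 0$, so its coefficient remains zero.

We now take $H_p=\{k:S_{pk}<S_k/2\}$ and again $m_p=|V_p|+|H_p|$. Let $\tilde S_{pk}$ equal $S_{pk}$ for $k\in H_p$ and $S_k$ otherwise. With $\lambda_0=\lambda/(N-1)$, put
$$\tilde{\mathbf E}_p=\mathbf X^T\mathbf J_p\mathbf X+\lambda_0\operatorname{diag}(\tilde S_{pk}),\qquad \boldsymbol\Omega=\big(\lambda_0\operatorname{diag}(S_k)\big)^{-1}.$$

**Algorithm 3** Fast Cross-Validation of RR With Exact Scaling

**Input:** a penalty $\lambda>0$ and an accuracy $0<\varepsilon\le1/2$.

1. Form and invert $\mathbf X^T\mathbf X+\boldsymbol\Omega^{-1}$ for tall data, or $\mathbf I+\mathbf X\boldsymbol\Omega\mathbf X^T$ for wide data.
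2. For each $p$, perform steps 3–5.
3. Update this inverse to obtain a representation of $\tilde{\mathbf E}_p^{-1}$, as in the proof of Proposition 6.
4. Starting from $\mathbf c=\mathbf 0$, repeat $\mathbf c\leftarrow\mathbf c+\frac47\tilde{\mathbf E}_p^{-1}(\mathbf X^T\mathbf J_p\mathbf y-\mathbf E_p\mathbf c)$ a total of $\lceil\log_{7/5}(1/\varepsilon)\rceil$ times.
5. Output $\mathbf c$ and its predictions on $V_p$.

### 5.1 | Correctness

**Proposition 5.** *The output of Algorithm 3 satisfies $\|\mathbf E_p^{1/2}(\mathbf c-\mathbf c_p)\|\le\varepsilon\|\mathbf J_p\mathbf y\|$. If $\mathbf z$ is a validation row, centered and divided by the training standard deviations, its prediction is within $\varepsilon\|\mathbf J_p\mathbf y\|\,\|\mathbf z\|/\sqrt\lambda$ of the exact RR prediction.*

*Proof.* We have $S_{pk}/\tilde S_{pk}\in[1/2,1]$. Also $\lambda_p/\lambda_0\in[1,3]$, because $|T_p|\ge\max(2,N/2)$. Hence $\frac12\tilde{\mathbf E}_p\preceq\mathbf E_p\preceq3\tilde{\mathbf E}_p$.

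Each iteration multiplies $\mathbf E_p^{1/2}(\mathbf c-\mathbf c_p)$ by the symmetric matrix $\mathbf I-\frac47\mathbf E_p^{1/2}\tilde{\mathbf E}_p^{-1}\mathbf E_p^{1/2}$, whose norm is at most $5/7$. The initial error is at most $\|\mathbf J_p\mathbf y\|$, since
$$\|\mathbf E_p^{1/2}\mathbf c_p\|^2=(\mathbf J_p\mathbf X\mathbf c_p)^T\mathbf J_p\mathbf y\le\|\mathbf E_p^{1/2}\mathbf c_p\|\,\|\mathbf J_p\mathbf y\| .$$

The coefficients of columns that are constant on $T_p$ stay zero throughout. For every other column, $\lambda_pS_{pk}$ is $\lambda$ times the training variance. The second claim now follows from $\mathbf E_p\succeq\lambda_p\operatorname{diag}(S_{pk})$ and the Cauchy–Schwarz inequality. □

### 5.2 | Computational Complexity

**Proposition 6.** *Algorithm 3 takes $O(NKr+PKr\log(1/\varepsilon))$ operations and $O(NK)$ storage.*

*Proof.* Suppose that two invertible $r\times r$ matrices differ by a given sum of $O(m)$ outer products, and that one matrix and its inverse are known. The other inverse then costs $O(mr^2)$, by the Woodbury identity if $m\le r$ and by direct inversion otherwise.

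For tall data, this applies with $m=m_p$, because
$$\tilde{\mathbf E}_p=(\mathbf X^T\mathbf X+\boldsymbol\Omega^{-1})-(\mathbf X^T\mathbf B_p)(\mathbf X^T\mathbf B_p)^T-\lambda_0\sum_{k\in H_p}(S_k-S_{pk})\mathbf e_k\mathbf e_k^T .$$
The matrix $\mathbf E_p$ is formed within the same bound.

For wide data, put $\boldsymbol\Omega_p=(\lambda_0\operatorname{diag}(\tilde S_{pk}))^{-1}$ and $\mathbf F_p=\mathbf X\boldsymbol\Omega_p\mathbf X^T$. Then
$$\tilde{\mathbf E}_p^{-1}=\boldsymbol\Omega_p-\boldsymbol\Omega_p\mathbf X^T\mathbf J_p(\mathbf I+\mathbf J_p\mathbf F_p\mathbf J_p)^{-1}\mathbf J_p\mathbf X\boldsymbol\Omega_p .$$
The matrix $\mathbf F_p$ differs from $\mathbf X\boldsymbol\Omega\mathbf X^T$ by $|H_p|$ outer products, and
$$\mathbf J_p\mathbf F_p\mathbf J_p-\mathbf F_p=-\mathbf B_p(\mathbf F_p\mathbf B_p)^T-(\mathbf J_p\mathbf F_p\mathbf B_p)\mathbf B_p^T .$$
So the inner inverse costs $O(m_pr^2)$.

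For both shapes, an iteration then costs $O(Kr)$. Downdating $\mathbf X^T\mathbf y$ and computing the predictions cost $O(|V_p|K)$. By Lemma 1, each column belongs to at most four sets $H_p$. Hence $\sum_pm_pr^2\le(N+4K)r^2=O(NKr)$. Each stored array has $O(NK)$ entries. □

## 6 | Hardness of Cross-Validation of $\mathbf X\mathbf X^T$

In this section and the next, all $P$ folds have equal size, and $|T|\ge N/2$ is the common training size. We are given a graph with nonempty parts $\mathcal A,\mathcal B,\mathcal C,\mathcal D$ of sizes $n_1,n_2,n_3,n_4$. We write $x\sim x'$ for adjacency. A *4-clique* consists of one vertex from each part, all pairwise adjacent.

Vertices of $\mathcal D$ will correspond to folds. If a $0/1$ vector $\mathbf m$ has $k$ ones in $T_p$, then $\|\mathbf J_p\mathbf m\|^2=k(1-k/|T|)$. Replacing $k$ by $k-1$ lowers this quantity by
$$1-\frac{2k-1}{|T|}\in\Big[\frac12,1\Big]\qquad\text{for }1\le k\le|T|/4. \tag{3}$$

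**Proposition 7.** *Consider any scaling rule with tolerance $\eta\ge0$. Suppose that $n_1,n_2\le N/16$, $n_3\le K/2$, and $n_4\le\min(P,1/\eta)/8$. In $O(NK)$ operations, one can construct an integer matrix $\mathbf X$ such that $\mathbf G_1,\dots,\mathbf G_P$ decide the existence of a 4-clique in $O(n_1n_2n_4)$ further operations.*

*Proof.* Choose rows $i_d$, $d\in\mathcal D$, in distinct folds. From the remaining folds, choose a spare row $i_d'$ for each $d$ and two rows for each $x\in\mathcal A\cup\mathcal B$, all distinct. Let $\mathbf u_x$ have entries $1,-1$ on the two rows of $x$ and zeros elsewhere. For $c\in\mathcal C$, put $\mathbf f_c=\sum_{a\sim c}\mathbf u_a$ and $\mathbf g_c=\sum_{b\sim c}\mathbf u_b$, and create the two columns
$$\mathbf f_c+\mathbf g_c+N\sum_{d\sim c}\mathbf e_{i_d},\qquad \mathbf f_c-\mathbf g_c+N\sum_{d\sim c}\mathbf e_{i'_d}.$$
Any remaining columns are zero.

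Let $p$ be the fold of $i_d$, and let $S_c^+$ and $S_c^-$ be the training sums of squares of these two columns. If $d\not\sim c$, they are equal. If $d\sim c$, then $S_c^--S_c^+\ge N^2/2$ by (3), while $S_c^-\le2n_4N^2$. In that case $S_c^+/S_c^-\le1-1/(4n_4)<e^{-\eta}$, and hence $\rho(S_c^+)<\rho(S_c^-)$ whenever $S_c^+>0$.

For $a\in\mathcal A$ and $b\in\mathcal B$, every common neighbor $c$ has $S_c^\pm>0$, and
$$\mathbf u_a^T\mathbf G_p\mathbf u_b=4\sum_{c:\ c\sim a,\ c\sim b}\Big(\frac1{\rho(S_c^+)}-\frac1{\rho(S_c^-)}\Big).$$
This is positive exactly when $a,b,d$ have a common neighbor in $\mathcal C$. It involves four entries of $\mathbf G_p$, and we test it for every triangle $a,b,d$. □

## 7 | Hardness of Cross-Validation of PLS and PCR With Exact Scaling

Hardness of the matrix products does not imply hardness of a model, as Algorithm 3 shows. For PLS and PCR, the predictions themselves must reveal a clique.

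We give each vertex of $\mathcal A\cup\mathcal B\cup\mathcal C$ a *switch*: two contributions to $\mathbf G_p$ whose cross terms cancel unless the deleted row changes a scale. In a fold belonging to $d$, exactly the switches of the neighbors of $d$ are on. They carry a signal from $\mathbf y$ to the prediction along every walk $a'\sim c\sim b\sim a$ whose last three vertices are neighbors of $d$. We place the eigenvalues so that both models suppress the walks with $a'\ne a$. The walks that remain are the cliques.

Assume that
$$n_1\le n_2\le n_3,\qquad n_2\le N/5000,\qquad n_3\le K/5000,\qquad n_4\le P/5000. \tag{4}$$
The construction has two variants. Variant I concerns predictions. Variant II concerns PRESS and also requires $n_4\le K/5000$, which is automatic for wide data.

**Parameters.** Put $n=NK$. Let $\gamma$ be a power of two in $[n^{-c_1}/2,n^{-c_1}]$, where $c_1$ is a sufficiently large constant. Put $\theta=\gamma^7$ and $L=\theta^{-13}$. We write $O^*(x)$ for a quantity of norm at most $xn^{c_0}$, where $c_0$ is an absolute constant that does not depend on $c_1$.

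Identify $\mathcal A$ with $\{1,\dots,n_1\}$, and put $A=2n_1+6$ and $\Lambda=200n_3/n_2$. The shifted Chebyshev polynomial $\chi(t)=\cos(A\arccos(1-2t/\Lambda))$ has $\chi(0)=1$ and is bounded by $1$ on $[0,\Lambda]$. Its roots are
$$t_j=\frac\Lambda2\Big(1+\cos\frac{(2j-1)\pi}{2A}\Big),\qquad t_1>\dots>t_A .$$
They lie at least $\Lambda/(4A^2)$ from each other and from $0$ and $\Lambda$. Moreover, $|\chi'(t_j)|\ge2A/\Lambda$, and $t_j>\Lambda/2$ for $j\le n_1+3$.

Put $\sigma_a=-\operatorname{sign}\chi'(t_a)$. For $l=1,2,3$, put $\mu_l=t_{n_1+l}$, and let $q(z)=\prod_l(z-\mu_l)$. Define $\alpha_l=\mu_l(\mu_l-1)/q'(\mu_l)=O^*(1)$, so that
$$\sum_{l=1}^3\frac{\alpha_l}{z-\mu_l}=\frac{z(z-1)}{q(z)} . \tag{5}$$

**Rows.** Give each $d\in\mathcal D$ two *query rows*. Place all $2n_4$ of them in distinct folds, called *query folds*, and let $\mathcal Q$ be the set of query rows. Divide the other folds into two groups of at least $N/4$ rows each.

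A *basic vector* has entries $\frac12,-\frac12$ on two rows of the first group, the same entries on two rows of the second group, and zeros elsewhere. It has norm one and sum zero. We use the following basic vectors, with disjoint supports:
$$\mathbf u_1,\dots,\mathbf u_A;\qquad \mathbf w_{bl}\ \ (b\in\mathcal B,\ l\le3);\qquad \mathbf v_a\ \ (a\in\mathcal A);\qquad \mathbf o;\qquad \mathbf h_1,\dots,\mathbf h_{n_2}.$$
There are at most $14n_2$ of them, so each group has rows left unused. *Layers* 0, 1, and 2 are the spans of the $\mathbf u_j$, the $\mathbf w_{bl}$, and the $\mathbf v_a$, respectively. Layer 3 is the orthogonal complement of these three layers in $\mathbb R^N$.

For $x\in\mathcal A\cup\mathcal B\cup\mathcal C$, let $\mathbf m_x$ be the indicator of the query rows of all $d\sim x$. Define
$$\begin{aligned}
\mathbf f_c&=\sum_{a\sim c}\mathbf u_a, & \mathbf g_c&=\sum_{b\sim c}\sum_l\mathbf w_{bl} && (c\in\mathcal C),\\
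\mathbf f_b&=\sum_l\alpha_l\mathbf w_{bl}, & \mathbf g_b&=\sum_{a\sim b}\mathbf v_a && (b\in\mathcal B),\\
\mathbf f_a&=\mathbf v_a, & \mathbf g_a&=\sigma_a\mathbf o && (a\in\mathcal A).
\end{aligned}$$

**Definition 4.** Let $\mathbf a$ be a combination of basic vectors other than the $\mathbf h_j$, with $\|\mathbf a\|^2\le3/4$. Let $\mathbf m$ be the indicator of $k$ query rows. Then $\operatorname{twin}(\mathbf a,\mathbf m)$ is the pair of columns
$$\mathbf a\pm(\tau\mathbf h+\theta\mathbf m),\qquad \tau=\big(1-\|\mathbf a\|^2-\theta^2k(1-k/|T|)\big)^{1/2}.$$
Successive pairs take $\mathbf h$ cyclically from $\mathbf h_1,\dots,\mathbf h_{n_2}$.

**Algorithm 4** Construct a Data Set From a Graph

1. Set $\mathbf y=\mathbf u_1+\dots+\mathbf u_A$.
2. For each pair $(\mathbf a,t)$ among $(\mathbf u_j,t_j)$, $(\mathbf w_{bl},\mu_l)$, and $(\mathbf v_a,t_a-\gamma)$, choose an integer $k\ge0$ with $0\le t-k\le3/2$. Add $k$ copies of the column $\mathbf a$, and add $\operatorname{twin}(\sqrt{(t-k)/2}\,\mathbf a,\mathbf 0)$.
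3. For each $x\in\mathcal A\cup\mathcal B\cup\mathcal C$, add $\operatorname{twin}(\theta(\mathbf f_x+\mathbf g_x),\mathbf m_x)$ and $\operatorname{twin}(\theta(\mathbf f_x-\mathbf g_x),\mathbf 0)$.
4. In variant I, add the column $\mathbf o+\mathbf 1_{\mathcal Q}$. In variant II, add a column $\mathbf o+L\mathbf e_j$ for each $j\in\mathcal Q$.
5. Fill $\mathbf X$ up with zero columns.
6. Replace each entry by a multiple of $\theta^{13}$ within distance $\theta^{13}$. Treat equal entries of a column alike, and leave zeros and the columns of step 4 unchanged.

Step 2 involves at most $12n_2$ pairs $(\mathbf a,t)$. Steps 2 and 3 therefore create at most $18n_3$ twin pairs and at most $12n_2\Lambda=2400n_3$ other columns. By (4), all columns fit into $\mathbf X$.

### 7.1 | Correctness

In Lemmas 4–7, we fix a query row $i$. Let $p$ be its fold, $d$ its vertex, and $i'$ the other query row of $d$. Write $\mathbf J=\mathbf J_p$ and $\mathbf G=\mathbf G_p$. Basic vectors are fixed by $\mathbf J$, so $\mathbf J\mathbf y=\mathbf y$ and $\bar y_{T_p}=0$.

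**Lemma 4.** *We have $\mathbf G=\mathbf D+\mathbf E+O^*(\theta^{13})$, where $\mathbf D$ and $\mathbf E$ are symmetric and have the following properties.*

*(a) $\mathbf D$ is block diagonal with respect to the layers. The vectors $\mathbf u_j,\mathbf w_{bl},\mathbf v_a$ are eigenvectors with eigenvalues $t_j,\mu_l,t_a-\gamma$. The last block $\mathbf D_3$ has its spectrum in $[0,\Lambda/4]$.*

*(b) $\mathbf E=O^*(\theta)$ is block tridiagonal, with subdiagonal blocks*
$$\mathbf E_{10}=\theta^4\sum_{c\in\mathcal C}s_c\mathbf g_c\mathbf f_c^T,\qquad \mathbf E_{21}=\theta^4\sum_{b\in\mathcal B}s_b\mathbf g_b\mathbf f_b^T,\qquad \mathbf E_{32}=\theta^4\sum_{a\in\mathcal A}s_a\mathbf g_a\mathbf f_a^T .$$
*Here $s_x\in[1,4]$ if $x\sim d$, and $s_x=0$ otherwise.*

*(c) In variant I, $\mathbf e_{i'}^T(z-\mathbf D_3)^{-1}\mathbf o=\kappa/(z(z-1))$, where $\kappa\in[1/(2N),1]$ is explicit and independent of $i$. In variant II, $\mathbf o^T(z-\mathbf D_3)^{-1}\mathbf o=1/(z-1)$.*

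*Proof.* We first ignore step 6. In a twin pair, the vectors $\mathbf a$, $\mathbf h$, and $\mathbf J\mathbf m$ are mutually orthogonal. The two columns therefore have the same training sum of squares, say $1/w$. If $\mathbf m$ vanishes at row $i$, then $w=1$. Otherwise, (3) gives $1-1/w\in[\theta^2/2,\theta^2]$, and hence $w-1\in[\theta^2/2,2\theta^2]$. The cross terms of the two columns cancel, so the pair contributes
$$2w\,\mathbf a\mathbf a^T+2w(\tau\mathbf h+\theta\mathbf J\mathbf m)(\tau\mathbf h+\theta\mathbf J\mathbf m)^T \tag{6}$$
to $\mathbf G$.

The second term of (6) acts within layer 3 and equals $2\tau^2\mathbf h\mathbf h^T+O^*(\theta)$. We put $2\tau^2\mathbf h\mathbf h^T$ into $\mathbf D_3$ and the remainder into $\mathbf E$. Each $\mathbf h_j$ is used at most $19n_3/n_2$ times, so this part of $\mathbf D_3$ has norm at most $38n_3/n_2$.

In step 2, the $k$ copies and the first term of (6) add up to $t\,\mathbf a\mathbf a^T$. These terms form the first three blocks of $\mathbf D$. In step 3, the first terms of the two pairs belonging to $x$ add up to
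$$2\theta^2(w+1)(\mathbf f_x\mathbf f_x^T+\mathbf g_x\mathbf g_x^T)+2\theta^2(w-1)(\mathbf g_x\mathbf f_x^T+\mathbf f_x\mathbf g_x^T),$$
where $w$ belongs to the first pair. We put this into $\mathbf E$. The vectors $\mathbf f_x$ and $\mathbf g_x$ lie in consecutive layers, so we obtain the blocks in (b), with $s_x=2(w-1)/\theta^2$.

In variant I, step 4 contributes $\mathbf a_0\mathbf a_0^T$, where $\mathbf a_0$ is the unit vector along $\mathbf o+\mathbf J\mathbf 1_{\mathcal Q}$. We add this to $\mathbf D_3$. Both $\mathbf o$ and $\mathbf a_0$ are orthogonal to the $\mathbf h_j$, so
$$(z-\mathbf D_3)^{-1}\mathbf o=\frac{\mathbf o}{z}+\frac{\mathbf a_0^T\mathbf o}{z(z-1)}\,\mathbf a_0 .$$
This gives (c) with $\kappa=(1-k/|T|)/(1+k(1-k/|T|))$, where $k=2n_4-1$.

In variant II, the column with $j=i$ contributes $\mathbf o\mathbf o^T$. The other columns of step 4 contribute
$$\frac1{1-1/|T|}\sum_{j\in\mathcal Q\setminus\{i\}}\mathbf J\mathbf e_j\mathbf e_j^T\mathbf J+O^*(1/L),$$
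entirely within layer 3. The main term has norm at most $2$ and annihilates $\mathbf o$. We add it and $\mathbf o\mathbf o^T$ to $\mathbf D_3$, and the remainder to $\mathbf E$. Then $\mathbf D_3\mathbf o=\mathbf o$, which gives (c).

In both variants, $\mathbf D_3$ is positive semidefinite with norm at most $38n_3/n_2+3\le\Lambda/4$. Finally, every nonzero column has centered training norm at least $1/2$. Step 6 therefore changes $\mathbf Z_p$ and $\mathbf G$ by $O^*(\theta^{13})$. □

The weighted number of walks from $a'$ to $a$ is
$$\nu_{aa'}=s_a\sum_{b,c:\ a'\sim c\sim b\sim a}s_bs_c=O^*(1).$$
Thus $\nu_{aa}\ge1$ if some 4-clique contains $a$ and $d$, and $\nu_{aa}=0$ otherwise. Put
$$\Phi(z)=\sum_{a,a'\in\mathcal A}\frac{\sigma_a\nu_{aa'}}{(z-t_{a'})(z-t_a+\gamma)\,q(z)} .$$

In variant II, define $\kappa=L$. All contour integrals below are counterclockwise and include the factor $1/(2\pi\sqrt{-1})$. We call a circle or ellipse $\Gamma$ *admissible* if its points are $O^*(1)$ and lie at distance at least $\gamma/2$ from $0$ and from the spectrum of $\mathbf D$.

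**Lemma 5.** *Let $\Gamma$ be admissible. Let $\varphi(z)/z$ be analytic on and inside $\Gamma$, with $\varphi=O^*(1)$ on $\Gamma$. Then the coefficient vector*
$$\boldsymbol\beta=\mathbf Z_p^T\oint_\Gamma\frac{\varphi(z)}{z}(z-\mathbf G)^{-1}\mathbf y\,dz$$
*gives the prediction*
$$\hat y_i=\kappa\theta^{12}\Big(\oint_\Gamma\varphi(z)\Phi(z)\,dz+O^*(\gamma)\Big).$$

*Proof.* Fix $z\in\Gamma$. The blocks $\mathbf R_j=(z-\mathbf D_j)^{-1}$ have norm at most $2/\gamma$. Let $\boldsymbol\Theta$ multiply layer $j$ by $\theta^{3j}$. Passing from $\mathbf E$ to $\boldsymbol\Theta^{-1}\mathbf E\boldsymbol\Theta$ multiplies the subdiagonal blocks by $\theta^{-3}$ and the superdiagonal blocks by $\theta^3$. By Lemma 4(b), the result is still $O^*(\theta)$.

Expand $(z-\mathbf D-\boldsymbol\Theta^{-1}\mathbf E\boldsymbol\Theta)^{-1}$ in a Neumann series, and consider block $(3,0)$. The terms of order below three vanish, since each factor moves by at most one layer. The term of order three uses exactly the three subdiagonal blocks. The higher terms sum to $O^*(\theta^4\gamma^{-5})$. Undoing the similarity multiplies this block by $\theta^9$. The remaining error in Lemma 4 changes the resolvent by $O^*(\theta^{13}\gamma^{-2})$.

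Hence the component of $(z-\mathbf G)^{-1}\mathbf y$ in layer 3 is
$$\mathbf R_3\mathbf E_{32}\mathbf R_2\mathbf E_{21}\mathbf R_1\mathbf E_{10}\mathbf R_0\mathbf y+O^*(\theta^{13}\gamma^{-5}).$$
Writing $[\cdot]$ for an indicator and using (5), we have
$$\mathbf f_c^T\mathbf R_0\mathbf y=\sum_{a'\sim c}\frac1{z-t_{a'}},\qquad \mathbf f_b^T\mathbf R_1\mathbf g_c=[b\sim c]\,\frac{z(z-1)}{q(z)},\qquad \mathbf f_a^T\mathbf R_2\mathbf g_b=\frac{[a\sim b]}{z-t_a+\gamma}.$$
Since $\theta=\gamma^7$, the component equals
$$\theta^{12}\big(z(z-1)\Phi(z)\,\mathbf R_3\mathbf o+O^*(\gamma^2)\big). \tag{7}$$

In variant I, rows $i$ and $i'$ of $\mathbf X$ are equal. So $\hat y_i$ is the fitted value at the training row $i'$:
$$\hat y_i=\mathbf e_{i'}^T\mathbf Z_p\boldsymbol\beta=\oint_\Gamma\varphi(z)\,\mathbf e_{i'}^T(z-\mathbf G)^{-1}\mathbf y\,dz .$$
The vector $\mathbf e_{i'}$ lies in layer 3. The claim follows from (7) and Lemma 4(c).

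In variant II, the preprocessed row $i$ has the entry $L$ in the column $\mathbf o+L\mathbf e_i$, and the corresponding column of $\mathbf Z_p$ is $\mathbf o$. In every other column, row $i$ agrees with row $i'$ or with an unused training row. Its preprocessed entry there is thus an entry of $\mathbf Z_p$ and has absolute value at most $1$. Since $\boldsymbol\beta=O^*(\gamma^{-2})$,
$$\hat y_i=L\oint_\Gamma\frac{\varphi(z)}z\,\mathbf o^T(z-\mathbf G)^{-1}\mathbf y\,dz+O^*(\gamma^{-2}).$$
Apply (7) and Lemma 4(c), using $|z|\ge\gamma/2$ and $L\theta^{12}=\gamma^{-7}$. □

For PLS, we need two classical inequalities [22, Chapter 4]. Let $h$ be a polynomial of degree at most $A$, and let $\|h\|_\infty$ be its maximum modulus on $[0,\Lambda]$. Markov's inequality states that $\|h'\|_\infty\le(2A^2/\Lambda)\|h\|_\infty$. Bernstein's growth inequality gives $|h|\le(1+1/A)^A\|h\|_\infty\le e\|h\|_\infty$ on the ellipse
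$$\Gamma_0=\Big\{\tfrac\Lambda2+\tfrac\Lambda4(\omega+\omega^{-1}):\ |\omega|=1+1/A\Big\}.$$
This ellipse surrounds $[0,\Lambda]$ at distance at least $\Lambda/(8A^2)$, so it is admissible.

**Lemma 6.** *The $\mathrm{PLS}_A$ prediction satisfies*
$$\frac{\hat y_i}{\kappa\theta^{12}}=\sum_{a\in\mathcal A}\nu_{aa}\frac{|\chi'(t_a)|}{q(t_a)}+O^*(\gamma).$$

*Proof.* By Definition 3, $\boldsymbol\beta=\mathbf Z_p^T\psi(\mathbf G)\mathbf y$ for a polynomial $\psi$ of degree below $A$. The polynomial $\varphi(t)=t\psi(t)$ minimizes $\|\mathbf y-\varphi(\mathbf G)\mathbf y\|$ among polynomials of degree at most $A$ that vanish at zero. We first show that $\varphi$ is close to the competitor $1-\chi$.

By Lemma 4, the spectrum of $\mathbf G$ lies in $[0,\Lambda]$, and $(\mathbf G-t_j)\mathbf u_j=O^*(\theta)$. For any $h$ of degree at most $A$, the spectral theorem gives $\|(h(\mathbf G)-h(t_j))\mathbf u_j\|\le\|h'\|_\infty\|(\mathbf G-t_j)\mathbf u_j\|$. With Markov's inequality, this yields
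$$h(\mathbf G)\mathbf y=\sum_jh(t_j)\mathbf u_j+O^*(\theta)\|h\|_\infty . \tag{8}$$
Taking $h=\chi$ gives $\chi(\mathbf G)\mathbf y=O^*(\theta)$. By optimality, also $\mathbf y-\varphi(\mathbf G)\mathbf y=O^*(\theta)$. For $h=1-\varphi-\chi$, equation (8) now implies
$$\max_j|h(t_j)|=O^*(\theta)(1+\|h\|_\infty).$$

Since $h(0)=0$, the polynomial $h(t)/t$ has degree below $A$ and equals its interpolant at $t_1,\dots,t_A$. The Lagrange polynomials $\chi(t)/(\chi'(t_j)(t-t_j))$ are bounded on $[0,\Lambda]$ by $\|\chi'\|_\infty/|\chi'(t_j)|\le A$. As $t_j\ge\Lambda/(4A^2)$, we obtain $\|h\|_\infty\le4A^4\max_j|h(t_j)|$. For large $c_1$, the two bounds together give $\|h\|_\infty=O^*(\theta)$.

It follows that $\varphi=1-\chi+O^*(\theta)$ on $\Gamma_0$, where also $\chi=O(1)$ and $\Phi=O^*(1)$. So Lemma 5 applies. All poles of $\Phi$ lie inside $\Gamma_0$, and $\Phi(z)=O(|z|^{-5})$ at infinity, so $\oint_{\Gamma_0}\Phi=0$. Therefore
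$$\oint_{\Gamma_0}\varphi\,\Phi=-\oint_{\Gamma_0}\chi\,\Phi+O^*(\theta).$$
The roots of $\chi$ cancel the poles at $t_{a'}$ and at the $\mu_l$. Only the pole at $t_a-\gamma$ remains, and the term $(a,a')$ contributes
$$-\frac{\sigma_a\nu_{aa'}\,\chi(t_a-\gamma)}{(t_a-\gamma-t_{a'})\,q(t_a-\gamma)} .$$
We have $\chi(t_a-\gamma)=-\gamma\chi'(t_a)+O^*(\gamma^2)$. The contribution is thus $O^*(\gamma)$ if $a'\ne a$, and $\nu_{aa}|\chi'(t_a)|/q(t_a)+O^*(\gamma)$ if $a'=a$. □

**Lemma 7.** *For each $a\in\mathcal A$, the $\mathrm{PCR}_{2a-1}$ prediction satisfies*
$$\frac{\gamma\,\hat y_i}{\kappa\theta^{12}}=\frac{\sigma_a\nu_{aa}}{q(t_a)}+O^*(\gamma).$$

*Proof.* The circle $\Gamma$ with diameter $[t_a-\gamma/2,\,2\Lambda]$ is admissible and does not enclose zero. The eigenvalues of $\mathbf D$ inside it are $t_1,\dots,t_a$ and $t_1-\gamma,\dots,t_{a-1}-\gamma$. Since $\mathbf G-\mathbf D=O^*(\theta)$, Weyl's inequality shows that $\Gamma$ encloses exactly the $2a-1$ largest eigenvalues of $\mathbf G$. Hence $\mathrm{PCR}_{2a-1}$ is the case $\varphi=1$ of Lemma 5.

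Consider the terms of $\oint_\Gamma\Phi$. A term with two different indices has poles at least $\Lambda/(8A^2)$ apart, so it contributes $O^*(1)$. A term $(j,j)$ with $j>a$ has no pole inside $\Gamma$. A term $(j,j)$ with $j<a$ contributes
$$\frac{\sigma_j\nu_{jj}}{\gamma}\Big(\frac1{q(t_j)}-\frac1{q(t_j-\gamma)}\Big)=O^*(1).$$
The term $(a,a)$ has only the pole $t_a$ inside $\Gamma$, and it contributes $\sigma_a\nu_{aa}/(\gamma q(t_a))$. □

**Proposition 8.** *Assume (4), exact scaling, and $A=2n_1+6$. The existence of a 4-clique can be decided by comparing any one of the following with a known threshold.*

*(I) In variant I, the absolute values of the query row predictions of $\mathrm{PLS}_A$, or those of $\mathrm{PCR}_{2a-1}$ for $a\le n_1$. An additive accuracy of $(NK)^{-c_2}$ suffices, for an absolute constant $c_2$.*

*(II) In variant II, the PRESS of $\mathrm{PLS}_A$, or the PRESS values of $\mathrm{PCR}_{2a-1}$ for $a\le n_1$. For any fixed $c$, accuracy within a factor $(NK)^c$ suffices, provided $c_1$ is large enough in terms of $c$.*

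*Ties between principal components may be broken arbitrarily.*

*Proof.* Put $\zeta=\kappa\theta^{12}$ for PLS and $\zeta=\kappa\theta^{12}/\gamma$ for PCR. We have $0<q(t_a)\le\Lambda^3$, $|\chi'(t_a)|\ge2A/\Lambda$, and $\nu_{aa}\ge0$. By Lemmas 6 and 7, there is an absolute constant $c_0$ such that the following hold for large $c_1$.

- Without a 4-clique, all the listed predictions satisfy $|\hat y_i|\le\zeta\gamma n^{c_0}$.
- With a 4-clique, at least one of them satisfies $|\hat y_i|\ge\zeta n^{-c_0}$.

This proves (I), since $\zeta\ge n^{-O(1)}$.

For (II), we must also control the rows that are not query rows. Each such row has an identical row of $(\mathbf X,\mathbf y)$ in another fold. Indeed, a row of a basic vector has a copy in the other group, and both groups contain unused rows, which are zero. The prediction error at such a row is therefore a training residual. Both models are least squares fits over a subspace, so this residual is at most $\|\mathbf y\|=\sqrt A$ in absolute value.

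Query rows have $y_i=0$, and $\zeta\gamma\ge1$ in variant II. Without a 4-clique, every listed PRESS is thus at most $NA+N\zeta^2\gamma^2n^{2c_0}=O^*(\zeta^2\gamma^2)$. With a 4-clique, one of them is at least $\zeta^2n^{-2c_0}$. For large $c_1$, the ratio of these bounds exceeds $n^{2c}$. □

### 7.2 | Computational Complexity

The entries produced by Algorithm 4 have $O(\log n)$ bits. They require sums, products, square roots, and cosines to $O(\log n)$ bits. The construction and the final comparisons therefore take $NK\log^{O(1)}n$ time.

In the next result, $N$, $K$, $P$, $A$, and $1/\eta$ are, up to constant factors, fixed nonnegative powers of one growing parameter. The powers for $N$ and $K$ are positive, and $\eta=0$ is allowed. We assume $P\ge5000$, $\eta\le1/8$, and that $A$ is even with $8\le A\le r/5000$.

**Proposition 9.** *Suppose that, for some $\delta>0$, an algorithm does one of the following.*

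*(a) For $N\le K$ and some scaling rule with tolerance $\eta$, it computes all $\mathbf G_p$ in time $O(\Pi^{1-\delta})$, where $\Pi=N^2K\min(P,1/\eta)$.*

*(b) With exact scaling, it computes the cross-validated predictions of $\mathrm{PLS}_A$, or of $\mathrm{PCR}_1,\dots,\mathrm{PCR}_A$, to within $(NK)^{-c_2}$ in time $O(\Pi^{1-\delta})$. Here $\Pi=PAKr$, and we assume $NK=O(\Pi^{1-\delta})$.*

*(c) For $N\le K$ and under the time bound and assumptions of (b), it approximates the corresponding PRESS values within a fixed power of $NK$.*

*Then 4-cliques in $m$-vertex graphs can be detected in time $O(m^{4-\delta'})$ for some $\delta'>0$. Apart from its calls to the given algorithm, the detection algorithm uses no matrix multiplication.*

*Proof.* In case (a), take the largest part sizes that Proposition 7 allows. In cases (b) and (c), take $n_1=A/2-3$, $n_2=\lfloor r/5000\rfloor$, $n_3=\lfloor K/5000\rfloor$, and $n_4=\lfloor P/5000\rfloor$. In every case, $n_1n_2n_3n_4=\Theta(\Pi)$. By Propositions 7 and 8, a graph with these part sizes is decided in time $O(\Pi^{1-\delta'})$ for some $\delta'>0$.

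Given a graph on $m$ vertices, take four copies of its vertex set. Join vertices in different copies when the originals are adjacent. Choose the growing parameter so that $\max_jn_j=\Theta(m)$, and cut copy $j$ into blocks of size $n_j$, padding with isolated vertices. There are $O(m^4/\Pi)$ quadruples of blocks. Testing all of them takes time $O(m^4\Pi^{-\delta'})=O(m^{4-\delta'})$. □

These bounds are matched by algorithms. Proposition 2 attains the bound in (a) for $\eta>0$, and recomputation attains it for $\eta=0$. For PLS with exact scaling, refitting by conjugate gradients costs $O(PANK)$, which matches (b) and (c) for wide data. For tall data, the algorithm of [2] followed by conjugate gradients costs $O(NK^2+PAK^2)$. This matches (b) whenever $PA\ge N$, and in particular for leave-one-out. For leave-one-out PCR with $A=\Theta(r)$, one product and one eigendecomposition per fold match (b).

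## 8 | Conclusion

Whether cross-validation can be done at the cost of one matrix product depends on the model and on how precisely the training standard deviations are followed. With exact scaling, RR reaches this cost up to a factor logarithmic in the accuracy. For PLS, PCR, and $\mathbf X\mathbf X^T$, any polynomial improvement on the existing leave-one-out bounds would carry over to 4-clique detection. Avoiding leakage does not by itself cause this difficulty. Rounded scaling is equally free of leakage, and at any fixed tolerance it gives complete cross-validation of all three models in $O(NKr)$ expected operations.

The results have three limitations. The optimality statements are conditional and concern worst-case instances, whose $O(\log NK)$ precision hides a large constant in Section 7. The algorithms are analyzed in exact arithmetic and have not been benchmarked; in floating point, the recurrences of Algorithm 2 may need reorthogonalization at additional cost. Finally, Algorithm 2 treats PLS with one response. For several responses, Algorithm 1 supplies the matrix products, but we do not bound the cost of the subsequent fits.
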